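# On the Optimal Doses That Thompson Sampling Can Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling needs a prior and a definition of the optimal dose, but no reward. We determine for which definitions it works. For bounded convex models with a log-concave likelihood, and subanalytic definitions of the optimal dose, there is a dichotomy. Suppose that wherever only two doses are in contention, the choice between them depends only on their own outcome distributions. Then the expected number of sub-optimal allocations among $n$ patients is polylogarithmic, at almost every parameter and for every prior density bounded away from zero and infinity. Otherwise this number is linear for some priors, and every such prior on an identifiable model gives $n^{1-\varepsilon}$ on an open set after a start-up phase of logarithmic length. Common clinical targets fall on both sides. We also extend the finite-time bound known for independent uniform priors to all log-concave priors, including the two-parameter logistic design, and show that this design loses the guarantee when its model is wrong.

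## 1 Introduction

Thompson (1933) proposed to give each treatment with its posterior probability of being the best. In the bandit literature that grew from this idea, the best arm is the one with the largest mean reward. Early stage clinical trials use other definitions. A phase I trial looks for the Maximum Tolerated Dose (MTD), whose toxicity probability is closest to a threshold $\theta$. A phase II trial may look for the lowest dose with nearly maximal efficacy, or for the dose beyond which gains in efficacy become small.

Aziz, Kaufmann and Riviere (2021) argued that Thompson Sampling suits such trials because it only needs a notion of optimal arm, whereas optimistic algorithms need a value for each arm. They proved a finite-time bound for the MTD under independent uniform priors. They recommended structured priors on the basis of simulations, and asked for a finite-time guarantee for a practical design.

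Their argument tells us when Thompson Sampling can be run, but leaves open when it succeeds. The algorithm gives a dose only while that dose may be optimal. Yet a dose can be clearly sub-optimal and still hold the information needed to choose between two others.

Our first and main contribution is an exact description of the targets that Thompson Sampling can handle. We call a target rule *pairwise* if no third dose is pivotal on the boundary between two doses. For pairwise rules the expected number of sub-optimal allocations is polylogarithmic (Theorem 1), and arbitrarily high powers of the logarithm occur. For every other rule it can be nearly linear (Theorem 3). The condition is local. It allows the optimal dose and a competitor to be impossible to rank from their own data, however abundant, so the usual two-arm comparison cannot prove the upper bound.

Our second contribution concerns the logistic design of Aziz et al. We show that their bound holds, with the same leading constant, for every log-concave prior in a correctly specified model (Theorem 5). Correct specification is necessary (Theorem 7).

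Earlier guarantees for structured or general models rely on rewards or scores. Gopalan et al. (2014) give high-probability bounds for finitely supported priors and leave continuous priors open. Mazumdar et al. (2020) treat log-concave models with independent arms. Wang (2026) obtains almost sure bounds for a profile-likelihood variant under arbitrary constraints on the means, and leaves the matching bounds in expectation open. Sellke and Valiant (2026) show that the Bayesian number of mistakes is within a factor two of optimal when the arms are independent and ranked by scores.

Section 2 sets up the model and defines pairwise rules. Section 3 states the characterization, Section 4 applies our tools to two designs, and Section 5 discusses misspecification. All proofs are in the appendices.

## 2 Dose Finding with an Arbitrary Target as a Bandit Problem

### 2.1 A Model for General Targets

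There are $K$ doses and an unknown parameter $\omega^*$ in an open convex set $\Omega\subset\mathbb R^d$. Patient $t$ receives a dose $D_t$ and has an outcome $X_t$. Given the past and $D_t=k$, this outcome has distribution $p_k(\omega^*)=p_k(\cdot\mid\omega^*)$ on a finite set $\mathcal X_k$. We assume the following throughout.

- **(M1)** Each function $\omega\mapsto p_k(x\mid\omega)$ is positive and log-concave on $\Omega$, and extends continuously to $\overline\Omega$.
- **(M2)** For each $k$ there is a subspace $V_k\subset \mathbb R^d$ such that, on $\overline\Omega$, $p_k(\omega)=p_k(\omega')$ if and only if $\omega-\omega'\perp V_k$.

The model is *identifiable* if the $V_k$ span $\mathbb R^d$.

Both assumptions hold for binary outcomes with mean $g(\langle a_k,\omega\rangle)$, where $g$ is the identity, the logistic function or the normal distribution function. This covers unconstrained, increasing, concave and partially ordered curves, and the two-parameter logistic model. They also hold when several independent outcomes of this kind are observed together, such as toxicity and efficacy.

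A *target rule* is a family of disjoint open sets $R_1,\dots,R_K\subset\Omega$ whose union has full Lebesgue measure in $\Omega$. Dose $k$ is optimal on the region $R_k$. We assume that $\omega^*$ lies in a region $R_{k^*}$, and write $p_k^*=p_k(\omega^*)$.

Let $N_k(t)$ be the number of allocations of dose $k$ among the first $t$ patients, and let
$$M(n)=n-N_{k^*}(n).$$
A design is *efficient at* $\omega^*$ if $\mathbb E[M(n)]=o(n^\alpha)$ for every $\alpha>0$.

### 2.2 Thompson Sampling for a General Target

Let $\Pi_t$ be the posterior after $t$ patients. Thompson Sampling draws $\omega_t\sim\Pi_t$ and selects $D_{t+1}=k$ if $\omega_t\in R_k$. Dose $k$ is thus selected with probability $q_k(t)=\Pi_t(R_k)$.

Trials often begin with a *start-up phase*. By this we mean that the first $s$ patients are allocated by an arbitrary sequential rule, which may depend on $n$. Their outcomes enter the posterior.

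A prior is *admissible* if its density is within a constant factor of a positive log-concave density on $\Omega$. It is *regular* if $\Omega$ is bounded and its density is bounded away from zero and infinity. Regular priors are admissible.

### 2.3 Which Targets?

**Definition.** A target rule is *pairwise* if the following holds for all $i\ne j$ and every open ball $B\subset\Omega$ that meets no region other than $R_i$ and $R_j$. There are no $\omega\in B\cap R_i$ and $\omega'\in B\cap R_j$ such that
$$p_i(\omega)=p_i(\omega')\quad\text{and}\quad p_j(\omega)=p_j(\omega').$$

The table gives examples with three doses and binary outcomes of means $\mu_1,\mu_2,\mu_3$. Here $0<\delta<1/2$.

| Target | Model | Pairwise? |
|---|---|---|
| Largest value $v_k(\mu_k)$, such as the MTD | any | yes |
| Any rule | two-parameter logistic | yes |
| Dose with the median mean | unconstrained | yes |
| Lowest $k$ with $\mu_{k+1}-\mu_k<\delta$, or else the top dose | concave | yes |
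| The same rule | increasing | no |
| Lowest $k$ with $\mu_k>\max_l\mu_l-\delta$ | increasing | no |
| One level below the MTD, or else dose 1 | increasing | no |

The first row is immediate. In the second, any two doses determine $\omega$. In the third, the median is continuous, so it cannot pass from $\mu_i$ to $\mu_j$ while these are held fixed unless the third dose becomes the median. The fourth rule maximizes $\mu_k-k\delta$. In the last three rows a third dose is pivotal on a boundary: $\mu_2-\mu_1=\delta$ between $R_1$ and $R_3$, then $\mu_3-\mu_1=\delta$ and $\mu_2+\mu_3=2\theta$ between $R_1$ and $R_2$.

The definition resembles non-bossiness in mechanism design (Satterthwaite and Sonnenschein, 1981). Its closest relative is local observability in partial monitoring (Bartók et al., 2014), where the regions come from linear losses. In that setting Lattimore and Szepesvári (2019) show that Thompson Sampling with a discrete prior can fail despite local observability. Tsuchiya et al. (2020) prove logarithmic regret in a linearized model, under a stronger condition on all pairs of actions. We will see that the local condition suffices for regular priors on a convex set.

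## 3 Pairwise Rules: an Exact Characterization

We need to exclude pathological boundaries. Call a set *tame* if it is globally subanalytic (van den Dries and Miller, 1996). Semialgebraic sets are tame. So are subsets of a compact box defined by finitely many inequalities between functions analytic near that box.

The *problem is tame* if $\Omega$ is bounded and $\Omega$, the regions and the graphs of the $p_k$ are tame. We assume this throughout the section.

### 3.1 Upper Bound on Sub-Optimal Allocations

**Theorem 1.** *Consider a pairwise rule and a regular prior. For almost every $\omega^*$ there are constants $C$ and $b$ such that, for all $n\ge2$ and after any start-up phase of any length $s$, Thompson Sampling satisfies*
$$\mathbb E[M(n)]\le s+C(\log n)^b .$$

The proof, in Appendix B, rests on a shielding property. Suppose a heavily tested dose $j\ne k^*$ is still plausible. A segment from $\omega^*$ to a plausible point of $R_j$ must then come close to the region of a lightly tested dose. By log-concavity, that dose is nearly as plausible as $j$. Mistakes can therefore be charged to allocations of lightly tested doses, and there are few of those.

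The exponent cannot be bounded independently of the rule, as we show in Appendix C.

**Proposition 2.** *For every integer $b\ge2$ there is a tame problem with $K=3$, $d=2$ and a pairwise rule for which Thompson Sampling, with the uniform prior and no start-up phase, satisfies $\liminf_n \mathbb E[M(n)]/(\log n)^b>0$ on a non-empty open set of parameters.*

### 3.2 Lower Bound for All Other Rules

**Theorem 3.** *Consider a rule that is not pairwise.*

*(a) There is a ball $B\subset\Omega$ such that Thompson Sampling, with the uniform prior on $B$ and no start-up phase, satisfies $\limsup_n\mathbb E[M(n)]/n\ge1/2$ on a subset of $B$ of positive measure.*

*(b) Let the model be identifiable and fix any regular prior on $\Omega$. For every large enough $\beta$ and every $\varepsilon>0$, there is a non-empty open set of parameters on which Thompson Sampling, started after $\lceil\beta\log n\rceil$ patients at each dose, satisfies $\mathbb E[M(n)]\ge n^{1-\varepsilon}$ for all large $n$.*

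The proof is in Appendix D. A pairwise rule remains pairwise on every open convex subset of $\Omega$, so Theorems 1 and 3 give the characterization.

**Corollary 4.** *In an identifiable tame problem, fix a regular prior $\pi$. The following are equivalent.*

1. *The rule is pairwise.*
2. *For every regular prior on every tame open convex subset of $\Omega$, Thompson Sampling without a start-up phase is efficient at almost every point of that subset.*
3. *After every start-up phase of $O(\log n)$ patients, Thompson Sampling with prior $\pi$ is efficient at almost every point of $\Omega$.*

The failure in Theorem 3 is due to the design. In an identifiable model, first giving each dose to $\lceil(\log n)^2\rceil$ patients yields $\mathbb E[M(n)]=O((\log n)^2)$ for every rule, by (2) and Lemmas 8 and 9(a) below. Pairwise rules are exactly those for which Thompson Sampling can be relied on to explore enough by itself.

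### 3.3 Consequence for the Recommended Dose

Let $\hat k_n$ be a most allocated dose. If $\hat k_n\ne k^*$ then $M(n)\ge n/2$. Under the assumptions of Theorem 1, Markov's inequality gives
$$\mathbb P(\hat k_n\neq k^*)\le \frac{2\big(s+C(\log n)^b\big)}{n} .$$

## 4 Explicit Rates for Model-Based Designs

In this section $\Omega$ may be unbounded and tameness is not needed. For $j\ne k^*$ let
$$\kappa_j=\lim_{\delta\downarrow0}\ \inf\big\{\mathrm{KL}(p_j^*,p_j(\omega)):\ \omega\in R_j,\ \|p_{k^*}(\omega)-p^*_{k^*}\|\le\delta\big\},$$
where $\|\cdot\|$ is the sup norm and $\inf\emptyset=\infty$. Thus $\kappa_j>0$ means that data from doses $j$ and $k^*$ suffice to rule out $j$. This holds for rules that maximize a continuous value. It fails for the median rule, which Theorem 1 nevertheless covers.

### 4.1 Log-Concave Priors: A Phase I Design

**Theorem 5.** *Consider any target rule, any admissible prior and any $\omega^*\in R_{k^*}$, with a start-up phase that does not depend on $n$. For $j\ne k^*$ and $0<\kappa<\kappa_j$, there is a constant $C$ such that for all $n$,*
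$$\mathbb E[N_j(n)]\le\frac{\log n}{\kappa}+C .$$
*If the set defining $\kappa_j$ is empty for some $\delta>0$, then $\mathbb E[N_j(n)]$ is bounded.*

The proof is in Appendix E. To apply it to the MTD, let $\mu_k$ be the true toxicities, and let $d_j^*$ be whichever of $\mu_{k^*}$ and $2\theta-\mu_{k^*}$ is closer to $\mu_j$. On $R_j$, dose $j$ is closer to $\theta$ than dose $k^*$. Hence $\kappa_j\ge\mathrm{kl}(\mu_j,d_j^*)$, where $\mathrm{kl}$ is the binary divergence, and
$$\mathbb E[N_j(n)]\le\frac{1+\varepsilon}{\mathrm{kl}(\mu_j,d_j^*)}\log n+C_\varepsilon .$$
This is the bound of Aziz et al. (2021, Theorem 1), now valid for every admissible prior.

Their logistic design models the toxicity of dose $k$ as $1/(1+e^{-\beta_0-\beta_1u_k})$, with $u_1<\dots<u_K$, $\beta_0\sim\mathcal N(0,100)$ and $\beta_1\sim\mathrm{Exp}(1)$. This prior is log-concave, so the bound holds at every curve of the model with a unique MTD. If moreover $\mu_{k^*}>\theta$, the last part of the theorem shows that the expected number of patients treated above the MTD stays bounded.

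### 4.2 Nearly Maximal Efficacy: A Phase II Design

An upper bound for a pivotal dose forces a lower bound for another dose. This gives failures with a fully supported prior and no start-up phase.

**Proposition 6.** *In the setting of Theorem 5, let $j\ne k^*$ and suppose that $\kappa_l>0$ for all $l\notin\{j,k^*\}$. Let $\omega'\in R_j$ satisfy $p_j(\omega')=p_j^*$ and $p_{k^*}(\omega')=p_{k^*}^*$. Then*
$$\mathbb E[N_j(n)]\ge n^{1-\gamma-o(1)},\qquad \gamma=\sum_{l\notin\{j,k^*\}}\frac{\mathrm{KL}(p_l^*,p_l(\omega'))}{\kappa_l}.$$

For example, take three increasing efficacies, and target the lowest dose within $0.1$ of the maximum. At $(0.43,0.52,0.55)$ the target is dose 2, and $\kappa_3=\mathrm{kl}(0.55,0.62)>0.01$. At $(0.43,0.52,0.529)$ the target is dose 1, and $\mathrm{kl}(0.55,0.529)<0.0009$. So at the first curve, for every admissible prior, $\mathbb E[N_1(n)]\ge n^{0.9}$ for large $n$.

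## 5 Revisiting the Assumption of a Correct Model

Parametric designs are often applied to curves outside their model. Misspecification is known to harm optimized bandit algorithms (Fan and Glynn, 2021), and Dai et al. (2026) study its effect on the dynamics of Thompson Sampling. For the logistic design it can make the expected number of mistakes almost linear.

**Theorem 7.** *Run the logistic design with $K=3$, $\theta\le1/2$ and no start-up phase. Let the true toxicities $0<\mu_1<\mu_2<\mu_3<1$ have dose 3 as their unique MTD. Suppose that the logistic curve through $\mu_1$ and $\mu_2$ has dose 2 as its unique MTD. Then for some $b$ and all large $n$,*
$$\mathbb E[n-N_3(n)]\ge \frac{n}{(\log n)^b} .$$

The proof is in Appendix F. The hypotheses define an open set of curves. If the $u_k$ are the logits of $0.06,0.12,0.20$ and $\theta=0.3$, this set contains $(0.03,0.20,0.30)$, for which the extrapolated toxicity of dose 3 is about $0.57$.

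## 6 Conclusion

In tame convex models with a log-concave likelihood, Thompson Sampling is reliable exactly when no third dose is pivotal between two others. This can be checked before a trial, from the model and the definition of the target. The MTD passes the test, while some natural definitions of a minimal effective dose do not.

Our constants are not explicit, so the bounds do not replace simulations at clinical sample sizes. The efficacy plateau model of Aziz et al. has a discrete parameter and is not covered, nor are their variants that restrict the admissible doses. Finally, without a start-up phase, we do not claim that a non-pairwise rule fails under every single prior. Proposition 6 gives only a sufficient condition for that.

## Appendix A. Bounds on the Likelihood and the Posterior

Positive constants $c,C$ may change from line to line. They never depend on $n$, on $t$ or on the observed history.

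Let $\hat p_k(t)$ be the empirical outcome distribution at dose $k$. Define
$$\Lambda_t(\omega)=\sum_{u\le t}\log\frac{p_{D_u}(X_u\mid\omega^*)}{p_{D_u}(X_u\mid\omega)},\qquad Z_t=\sum_kN_k(t)\,\mathrm{KL}(\hat p_k(t),p_k^*),\qquad \bar Z_n=\max_{t\le n}Z_t .$$
The function $\Lambda_t$ is convex and vanishes at $\omega^*$. The posterior density is proportional to $e^{-\Lambda_t}$ times the prior density. Moreover,
$$\Lambda_t(\omega)+Z_t=\sum_kN_k(t)\,\mathrm{KL}(\hat p_k(t),p_k(\omega)).\tag{1}$$
This identity holds dose by dose, so the contribution of any set of doses to $\Lambda_t$ is at least $-Z_t$. Applying Pinsker's inequality to (1) and to $Z_t$ gives, for every $k$,
$$\Lambda_t(\omega)\le y\ \text{ and }\ Z_t\le y\quad\Longrightarrow\quad\|p_k(\omega)-p_k^*\|\le2\sqrt{y/N_k(t)}.\tag{2}$$

Let $\xi_t\in\{0,1\}$ have conditional mean $\lambda_t$ given the past. Since $1-(1-e^{-1})\lambda\le e^{-\lambda/2}$, the process $\exp\sum(\lambda_t/2-\xi_t)$ is a supermartingale. Over any fixed range of times,
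$$\mathbb P\Big(\sum\lambda_t>2\sum\xi_t+2x\Big)\le e^{-x}.\tag{3}$$

**Lemma 8.** *Let $m=\sum_k(|\mathcal X_k|-1)$. Under any design, for $n\ge3$ and $z\ge1$,*
$$\mathbb P(\bar Z_n\ge z)\le C(z^2\log n)^me^{-z}.$$
*Consequently $\mathbb E[\bar Z_n]=O(\log\log n)$ and $\mathbb E[\min(n,e^{\bar Z_n})]\le C(\log n)^{3m+1}$.*

*Proof.* Order each $\mathcal X_k$. Generate an outcome by asking whether it is the first element, then whether it is the second, and so on. Each of these $m$ questions is answered from its own i.i.d. Bernoulli sequence, and the sequences are independent.

For a sequence with mean $\mu$ and running averages $\hat\mu_r$, put $Y=\max_{r\le n}r\,\mathrm{kl}(\hat\mu_r,\mu)$. By the chain rule for the divergence, $\bar Z_n$ is at most the sum of these $m$ independent variables.

Theorem 10 of Garivier and Cappé (2011), applied on each side with sampling stopped at the first crossing, gives
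$$\mathbb P(Y>y)\le2e\lceil y\log n\rceil e^{-y}.$$
Hence $\mathbb E[e^{\lambda Y}]\le C(1-\lambda)^{-2}\log n$ for $0\le\lambda<1$. The Chernoff bound with $\lambda=1-1/z$ proves the first claim. The other two follow by integration. ∎

For a regular prior we also use $G_t=\Lambda_t-\inf_\Omega\Lambda_t$, which satisfies $G_t\ge\max(0,\Lambda_t)$. Parts (a) and (c) of the next lemma are versions of a standard level-set estimate for log-concave functions (see Lovász and Vempala, 2007).

**Lemma 9.** *For an admissible prior and any history:*

*(a) $\Pi_t(\Lambda_t\ge y)\le C(1+y)^de^{-y}$ for all $y\ge0$.*

*(b) For each $\omega'\in\Omega$ and each neighborhood $U$ of $\omega'$, there is $c>0$ such that $\Pi_t(U)\ge c\,e^{-\Gamma+c\sqrt\Gamma}$ whenever $\Gamma\ge\Lambda_t(\omega')+Z_t$.*

*For a regular prior, in addition:*

*(c) $\Pi_t(G_t\ge y)\le C(1+y)^de^{-y}$ for all $y\ge0$.*

*(d) $\Pi_t(B(\omega',\rho))\ge c\rho^de^{-G_t(\omega')}$ for every ball $B(\omega',\rho)\subset\Omega$, with $c$ independent of the ball.*

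*Proof.* Changing the prior by a bounded factor changes posterior probabilities by a bounded factor. We may therefore take a prior proportional to $e^{-v}$, with $v\ge0$ convex, and with $v=0$ in (c) and (d).

Let $f$ be convex on $\Omega$, $A\subset\Omega$, $\omega'\in\Omega$ and $\epsilon\in(0,1]$. A change of variables gives
$$\int_{\omega'+\epsilon(A-\omega')}e^{-f}\ \ge\ \epsilon^d\,e^{-(1-\epsilon)f(\omega')}\int_Ae^{-\epsilon f}.\tag{4}$$

(a) Take $f=\Lambda_t+v$, $\omega'=\omega^*$ and $A=\{\Lambda_t\ge y\}$. On $A$ we have $e^{-\epsilon f}\ge e^{(1-\epsilon)y}e^{-f}$. So $\Pi_t(A)\le e^{v(\omega^*)}\epsilon^{-d}e^{-(1-\epsilon)y}$. Choose $\epsilon=1/(1+y)$.

(c) Argue in the same way with $f=G_t$, along centers $\omega'$ with $G_t(\omega')\to0$.

(d) Take $f=G_t$, $A=\Omega$ and $\epsilon=\rho/\operatorname{diam}\Omega$, and use $G_t\ge0$.

(b) Choose a ball $B(\omega',\rho)\subset U\cap\Omega$ and put $f=\Lambda_t+v-\Lambda_t(\omega')-v(\omega')$. Log-concave densities have exponential tails. So for some $\alpha>0$,
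$$f(\omega)\ge-\Gamma-C+\alpha|\omega-\omega'|.$$
For $r\ge1$ let $A_r=\{\omega\in\Omega:(r-1)\rho\le|\omega-\omega'|<r\rho\}$. By (4) with $\epsilon=1/r$,
$$\int_{A_r}e^{-f}\le e^{(1-1/r)(\Gamma+C-\alpha\rho(r-1))}\int_{A_r}e^{-f/r}\le C\,r^d\,e^{\Gamma-\Gamma/r-\alpha\rho r}\int_{B(\omega',\rho)}e^{-f}.$$
Now use $\Gamma/r+\alpha\rho r/2\ge\sqrt{2\alpha\rho\Gamma}$ and sum over $r$. ∎

## Appendix B. Analysis of Pairwise Rules: Proof of Theorem 1

We use three properties of tame sets (van den Dries and Miller, 1996).

- **(T1)** A set defined from tame sets by a first-order formula over the reals is tame.
- **(T2)** Given finitely many tame subsets of $\mathbb R^d$, there is a finite partition of $\mathbb R^d$ into connected $C^1$ submanifolds, called strata, such that each given set is a union of strata. The closure of a stratum consists of itself and of strata of lower dimension. In particular, a tame set with empty interior has a closure of measure zero.
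- **(T3)** If $\varphi:(0,1)\to(0,1]$ has a tame graph, then $\varphi(\eta)>\eta^a$ for some $a\ge1$ and all small $\eta$.

### B.1 Generic parameters

The closures $\overline{R_k}$ cover $\Omega$. Let $T$ be the set of points of $\Omega$ lying in at least three of them. Let $W_{ij}$ be the set of points of $\Omega$ lying in $\overline{R_i}$ and $\overline{R_j}$ and in no other closure.

Apply (T2) to $\Omega$ and the regions. Each open stratum in $\Omega$ lies in one region. A stratum of dimension $d-1$ has locally two sides, each inside an open stratum. So $T$ is contained in finitely many submanifolds of dimension at most $d-2$. It follows that $U\setminus T$ is connected for every open convex $U\subset\Omega$.

For a set $H$ of doses, let $P_H$ be the orthogonal projection onto $V_H=\sum_{k\in H}V_k$, and let $F_H=\omega^*+V_H^\perp$. By (M2), a point $\omega\in\overline\Omega$ lies in $F_H$ exactly when $p_k(\omega)=p_k^*$ for all $k\in H$.

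Call $\omega^*\in R_{k^*}$ *generic* if:

- **(G1)** $P_{\{i,j\}}\omega^*\notin\overline{P_{\{i,j\}}W_{ij}}$ for all $i\ne j$.
- **(G2)** $\overline{R_l}\cap F_H=\overline{R_l\cap F_H}$ for all $l$ and $H$.

**Lemma 10.** *For a pairwise rule, almost every $\omega^*$ is generic.*

*Proof.* Write $P=P_{\{i,j\}}$. Cover $W_{ij}$ by countably many balls $B\subset\Omega$ that meet only $R_i$ and $R_j$. Since the rule is pairwise, $P(B\cap R_i)$ and $P(B\cap R_j)$ are disjoint open subsets of $V_{\{i,j\}}$. The set $P(B\cap W_{ij})$ lies in both of their closures, so it is nowhere dense. By Baire's theorem $PW_{ij}$ has empty interior. It is tame, so its closure is null in $V_{\{i,j\}}$.

If (G2) fails, there is a ball $O$ with rational center and radius that meets $\overline{R_l}\cap F_H$ but not $R_l\cap F_H$. Then $P_H\omega^*$ lies on the boundary of the open subset $P_H(O\cap R_l)$ of $V_H$. The values of $P_H\omega^*$ at which (G2) fails thus form a meagre set. This set is tame by (T1), hence null in $V_H$.

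Fubini's theorem concludes in both cases. ∎

### B.2 The shielding lemma

**Lemma 11.** *Let $\omega^*$ be generic. There is $a\ge1$ such that the following holds for all small $\eta>0$, with $\delta=\eta^a$. Let $H$ be a set of doses and $j\in H\setminus\{k^*\}$. Let $\omega\in R_j$ satisfy $\|p_k(\omega)-p_k^*\|\le\delta$ for all $k\in H$. Then there are a dose $l\notin H$, a point $\omega'\in F_H$ with $B(\omega',\delta)\subset R_l$, and a point $\omega''$ of the segment $[\omega^*,\omega]$, such that*
$$p_k(x\mid\omega')\ge(1-\eta)\,p_k(x\mid\omega'')\quad\text{for all }k\text{ and }x.\tag{5}$$

*Proof.* Fix $\eta\in(0,1)$. We first show that the statement holds for some $\delta>0$.

If $k^*\notin H$, take $l=k^*$ and $\omega'=\omega''=\omega^*$. So let $k^*\in H$, and suppose that for every integer $r\ge 1$ the statement fails for $\delta=1/r$ at some point $\omega^{(r)}$. Along a subsequence, $H$ and $j$ are fixed and $\omega^{(r)}\to\bar\omega\in\overline{R_j}\cap F_H$. The segment $S=[\omega^*,\bar\omega]$ lies in $F_H$.

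We claim that $S$ meets $\overline{R_l}$ for some $l\notin H$. Suppose not, and let $U=\Omega\cap(S+B(0,\rho))$, an open convex set. For small $\rho$, it meets no $\overline{R_l}$ with $l\notin H$. For $i,i'\in H$, the projection $P_{\{i,i'\}}$ is constant on $S$. By (G1), for small $\rho$ the set $U$ therefore meets no $W_{ii'}$ with $i,i'\in H$ either.

Each point of $U\setminus T$ then lies in exactly one of the closed sets $\overline{R_i}$, $i\in H$. But $U\setminus T$ is connected and meets both $R_{k^*}$ and $R_j$. This contradiction proves the claim.

So there are $\lambda\in[0,1]$ and $l\notin H$ such that
$$z=\omega^*+\lambda(\bar\omega-\omega^*)\in\overline{R_l}\cap F_H.$$
By (G2) we can choose $\omega'\in R_l\cap F_H$ so close to $z$ that $p_k(x\mid\omega')>(1-\eta)p_k(x\mid z)$ for all $k$ and $x$. If $p_k(x\mid z)=0$, this inequality is automatic.

By continuity, (5) holds with $\omega''=\omega^*+\lambda(\omega^{(r)}-\omega^*)$ for large $r$. Also $B(\omega',1/r)\subset R_l$ for large $r$. This contradicts the choice of $\omega^{(r)}$.

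Finally, the statement remains true when $\delta$ decreases. Let $\varphi(\eta)>0$ be the supremum of the $\delta\le1$ for which it holds. The graph of $\varphi$ is tame by (T1), so (T3) completes the proof. ∎

### B.3 Charging mistakes to lightly tested doses

Agrawal and Goyal (2013) compare the probability of selecting a sub-optimal arm with that of selecting the optimal arm. We compare it instead with the probability of selecting any lightly tested dose.

Fix a generic $\omega^*$. It suffices to treat large $n$. Set
$$y=3\log n,\qquad L_0=y,\qquad L_{i+1}=4yL_i^{2a},\qquad L=L_K,$$
so that $L$ is at most a power of $\log n$. Define
$$\lambda_t=\sum_kq_k(t)\,\mathbf 1\{N_k(t)\le L\}.$$

**Lemma 12.** *Let $Q=Cy^dL^{ad}$ with $C$ large enough. For large $n$, at any time $t$ with $Z_t\le y$,*
$$1-q_{k^*}(t)\le Q\,e^{Z_t}\lambda_t+1/n .$$

*Proof.* One of the $K+1$ intervals $(L_i,L_{i+1}]$, $0\le i\le K$, contains none of the $K$ counts $N_k(t)$. Fix such an $i$. Put $\eta=1/L_i$ and $H=\{k:N_k(t)>L_{i+1}\}$. Each dose outside $H$ has been given at most $L_i\le L$ times.

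Let $A$ be the set of $\omega\in\bigcup_{j\in H\setminus\{k^*\}}R_j$ with $G_t(\omega)\le y$. By Lemma 9(c),
$$1-q_{k^*}(t)\le\lambda_t+\Pi_t(A)+1/n .\tag{6}$$

We may assume that $A$ is non-empty. Take $\omega\in A$. By (2), for all $k\in H$,
$$\|p_k(\omega)-p_k^*\|\le2\sqrt{y/L_{i+1}}=\eta^a.$$
Lemma 11 therefore provides $l\notin H$, $\omega'$ and $\omega''$.

Write $\Lambda_t=\Lambda^H+\Lambda^o$, separating the observations at doses in $H$ from the others. Since $\omega'\in F_H$, we have $\Lambda^H(\omega')=0$. The sum $\Lambda^o$ has at most $KL_i$ terms, and $-\log(1-\eta)\le2\eta$. By (5), and then by convexity,
$$\Lambda_t(\omega')=\Lambda^o(\omega')\le\Lambda^o(\omega'')+2K\le\max\{0,\Lambda^o(\omega)\}+2K .$$
Both $\Lambda_t$ and $\Lambda^H$ are at least $-Z_t$, so the maximum is at most $\Lambda_t(\omega)+Z_t$. Hence
$$G_t(\omega')\le G_t(\omega)+Z_t+2K.$$
Lemma 9(d), applied to $B(\omega',\eta^a)\subset R_l$, now gives
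$$\lambda_t\ge q_l(t)\ge c\,L^{-ad}e^{-Z_t}e^{-G_t(\omega)} .$$

This holds for every $\omega\in A$, so it holds with $g=\inf_AG_t\le y$ in place of $G_t(\omega)$. By Lemma 9(c),
$$\Pi_t(A)\le C(1+y)^de^{-g}\le Cy^dL^{ad}e^{Z_t}\lambda_t .$$
Substituting this in (6) proves the lemma. ∎

For $t\ge s$, $\lambda_t$ is the conditional probability that patient $t+1$ receives a dose given at most $L$ times before. This can happen at most $K(L+1)$ times. By (3), with probability at least $1-1/n$,
$$\sum_{t=s}^{n-1}\lambda_t\le Q':=2K(L+1)+2\log n .$$
By Lemma 8, $\bar Z_n\le y$ with probability at least $1-1/n$. On the intersection of these two events, Lemma 12 gives
$$\sum_{t=s}^{n-1}\big(1-q_{k^*}(t)\big)\le1+\min\big(n,\,QQ'e^{\bar Z_n}\big).$$
On the complement the sum is at most $n$. Using Lemma 8 again,
$$\mathbb E[M(n)]\le s+3+QQ'\,\mathbb E\big[\min(n,e^{\bar Z_n})\big]\le s+C\,QQ'(\log n)^{3m+1}.$$
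Both $Q$ and $Q'$ are at most powers of $\log n$, and no constant depends on the start-up phase. This proves Theorem 1. ∎

## Appendix C. High Powers of the Logarithm: Proof of Proposition 2

Let $\Omega=(-\frac12,\frac12)^2$, with coordinates $(u,v)$. Doses 1 and 2 have known outcome distributions. Dose 3 yields two independent binary outcomes with means $\frac12+u$ and $\frac12+v$. Define
$$R_1=\{\min(u,v)<0\},\qquad R_2=\{u,v>0:\ u>v^b\text{ and }v>u^b\},\qquad R_3=\{u,v>0:\ u<v^b\text{ or }v<u^b\}.$$
The closures of $R_1$ and $R_2$ meet only at the origin, which lies in $\overline{R_3}$. So every ball in $\Omega$ that meets $R_1$ and $R_2$ also meets $R_3$. Since dose 3 determines the parameter, the rule is pairwise.

Let $u^*,v^*<-2\delta$ for some $\delta>0$. Bounding the likelihood from below on a fixed closed ball in $R_3$ gives $q_3(t)\ge ce^{-CN_3(t)}$. Let $r=\lfloor c'\log n\rfloor$ with $c'>0$ small. For large $n$, $N_3(n)<2r$ implies $\sum_{t<n}q_3(t)\ge\sqrt n$. By (3), $N_3(n)\ge2r$ with probability tending to one.

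Call $t$ *typical* if $N=N_3(t)\ge r$ and both empirical means at dose 3 are at most $\frac12-\delta$. At such a time let $f$ be the posterior density. The partial derivatives of the concave function $\log f$ are at most $-4\delta N$ at the origin, and at most $CN$ in absolute value near it. For large $n$ we have $[1/N,2/N]^2\subset R_2$. Therefore
$$q_3(t)\le2f(0)\int_0^\infty v^be^{-4\delta Nv}\,dv\le Cf(0)N^{-b-1},\qquad q_2(t)\ge cf(0)N^{-2}.$$

So $q_2(t)\ge c\,r^{b-1}q_3(t)$ at typical times. By the strong law of large numbers, with probability tending to one at least $r$ allocations of dose 3 are made at typical times before $n$. Summing over $t$ and taking expectations gives $\mathbb E[N_2(n)]\ge c\,r^b$. ∎

## Appendix D. Lower Bound for Non-Pairwise Rules: Proof of Theorem 3

Let $B$, $i$, $j$, $\omega^0\in B\cap R_i$ and $\omega^0+w\in B\cap R_j$ witness that the rule is not pairwise. Then $w\perp V_i+V_j$.

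**Part (a).** With the uniform prior on $B$, only doses $i$ and $j$ are allocated. For all $\omega$ near $\omega^0$ we have $\omega\in B\cap R_i$ and $\omega+w\in B\cap R_j$. The trial has the same law under these two parameters, so
$$\mathbb E_\omega[M(n)]+\mathbb E_{\omega+w}[M(n)]=n.$$
At least one of $\omega$ and $\omega+w$ therefore satisfies the claimed bound, and such parameters have positive measure.

**Part (b).** We may assume $\varepsilon<1$. Choose $\rho>0$ such that the $3\rho$-neighborhood of $[\omega^0,\omega^0+w]$ lies in $B$. Let $U$ be the open $\rho$-neighborhood of this segment.

By identifiability and compactness, there is $\delta>0$ such that $\max_k\|p_k(\omega)-p_k(\omega')\|\le\delta$ implies $|\omega-\omega'|<\rho$. Let $\beta\ge12/\delta^2$.

Let $r\ge1$ be an integer. After a suitable small common translation, the points $\omega^0+hw/r$, $0\le h\le r$, all lie in $U\cap(R_i\cup R_j)$, with the first in $R_i$ and the last in $R_j$. So the open set
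$$O_r=\{\omega\in U\cap R_i:\ \omega+w/r\in U\cap R_j\}$$
is non-empty. Choose $r$ so large that each $\log p_k(x\mid\cdot)$ differs by at most $\varepsilon/(6K\beta)$ between points of $U$ at distance $|w|/r$. Take $\omega^*\in O_r$ and $\omega'=\omega^*+w/r$.

By Lemmas 8 and 9(a), with probability tending to one,
$$\bar Z_n\le\tfrac\varepsilon3\log n\qquad\text{and}\qquad\Lambda_t(\omega_t)\le3\log n\ \text{ for all }s\le t<n.$$
On this event (2) puts every $\omega_t$ in $B$. Only doses $i$ and $j$ are then given after the start-up phase.

These two doses do not contribute to $\Lambda_t(\omega')$, so $\Lambda_t(\omega')\le\frac\varepsilon3\log n$ throughout. Lemma 9(b) gives $q_j(t)\ge c\,n^{-2\varepsilon/3}$. Summing over $s\le t<n$ and taking expectations yields $\mathbb E[N_j(n)]\ge n^{1-\varepsilon}$ for large $n$. ∎

## Appendix E. Analysis of Log-Concave Priors: Proofs of Theorem 5 and Proposition 6

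As in Kaufmann et al. (2012), we first show that the optimal dose is selected often enough. Let
$$y_t=\log t+(3m+d+2)\log\log t.$$
Call a large time $t$ *good* if
$$\bar Z_t\le y_t,\qquad\Lambda_t(\omega_t)\le y_t,\qquad N_{k^*}(t)\ge(\log t)^2 .$$
By Lemmas 8 and 9(a), each of the first two conditions fails with probability at most $C/(t\log^2t)$.

If $\bar Z_t\le y_t$, Lemma 9(b) with $\omega'=\omega^*$ and $\Gamma=y_t$ gives
$$\sum_{u=s}^{t-1}q_{k^*}(u)\ge c\,(t-s)\,e^{-y_t+c\sqrt{y_t}} .$$
The right-hand side grows faster than every power of $\log t$. By (3) with $x=2\log t$, for large $t$ the first condition holds and the third fails with probability at most $t^{-2}$. So the number of times that are not good has finite expectation.

At good times, (2) shows that $\|p_{k^*}(\omega_t)-p^*_{k^*}\|\le2\sqrt{y_t}/\log t$, which tends to zero. This proves the last assertion of Theorem 5.

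Now fix $\kappa<\kappa'<\kappa''<\kappa_j$. At every good time beyond a deterministic threshold, $D_{t+1}=j$ implies $\mathrm{KL}(p_j^*,p_j(\omega_t))\ge\kappa''$. The set of distributions $\{p:\mathrm{KL}(p_j^*,p)\ge\kappa''\}$ is compact, and $\mathrm{KL}$ is jointly lower semicontinuous. So there is $\delta'>0$ such that $\mathrm{KL}(\hat p,p)\ge\kappa'$ for all $p$ in this set whenever $\|\hat p-p_j^*\|\le\delta'$.

If $\|\hat p_j(t)-p_j^*\|\le\delta'$ at such a time, then (1) gives $\kappa'N_j(t)\le y_t+Z_t$. By Hoeffding's inequality, summed over the values of $N_j(t)$, the number of allocations of dose $j$ made while $\|\hat p_j(t)-p_j^*\|>\delta'$ has finite expectation. Therefore, for $n\ge3$,
$$N_j(n)\le\frac{y_n+\bar Z_n}{\kappa'}+Y,\tag{7}$$
where $Y$ is integrable and does not depend on $n$. Since $y_n+\mathbb E[\bar Z_n]=\log n+O(\log\log n)$, Theorem 5 follows. ∎

**Proof of Proposition 6.** For each $l\notin\{j,k^*\}$ fix $0<\kappa_l'<\kappa_l$. By (7) and Lemma 8, with probability tending to one, $\bar Z_n\le\sqrt{\log n}$ and $N_l(n)\le(\log n)/\kappa_l'$ for all these $l$.

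Only these doses contribute to $\Lambda_t(\omega')$. Dose $l$ contributes a random walk with drift $\mathrm{KL}(p_l^*,p_l(\omega'))$, evaluated after $N_l(t)$ steps. Given $\varepsilon>0$, choose the $\kappa'_l$ so that $\sum_l\mathrm{KL}(p_l^*,p_l(\omega'))/\kappa_l'<\gamma+\varepsilon$. By the strong law, with probability tending to one,
$$\max_{t\le n}\big(\Lambda_t(\omega')+Z_t\big)\le(\gamma+\varepsilon)\log n .$$
On this event Lemma 9(b) gives $q_j(t)\ge c\,n^{-\gamma-\varepsilon}$ for all $t<n$. Summing over $s\le t<n$ and taking expectations proves the claim. ∎

## Appendix F. The Misspecified Logistic Design: Proof of Theorem 7

Let $\omega^\circ$ be the logistic curve through $\mu_1$ and $\mu_2$. Let $\omega^\dagger$ be a logistic curve through $\mu_1$ steep enough for dose 1 to be its unique MTD. It exists because $\mu_1<\theta\le1/2$.

Two doses determine a logistic curve continuously. So there is $\delta>0$ such that any logistic curve within $\delta$ of $\omega^\circ$ at two doses has MTD 2. Put $r=\lceil12\delta^{-2}\log n\rceil$ and $h=\log\log n$, and take $n$ large.

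Let $\mathcal A$ be the event that at most $C_1h$ of the first $2r$ patients receive dose 2 or 3. On $\mathcal A$ we have $N_1(2r)\ge r$. By Theorem 5 and Markov's inequality, $\mathbb P_{\omega^\dagger}(\mathcal A)\ge1/2$ for large $C_1$.

The curves $\omega^\dagger$ and $\omega^\circ$ agree at dose 1, and each other observation changes their likelihood ratio by a bounded factor. Hence $\mathbb P_{\omega^\circ}(\mathcal A)\ge e^{-C_2h}$.

Now apply Appendix A with $\omega^*=\omega^\circ$. Choose $C_3$ large, set $\tau=\lceil(\log n)^{C_3+2}\rceil$, and then choose $C_4\ge C_3$ large. Outside an event of probability at most $e^{-C_2h}/2$, the following three statements hold.

1. $\bar Z_n\le C_3h$, by Lemma 8.
2. $N_2(\tau)\ge r$. Indeed, statement 1 and Lemma 9(b) give $\sum_{t<\tau}q_2(t)\ge c(\log n)^2$, and (3) applies with $x=\log n$.
3. $\Lambda_t(\omega_t)\le C_4h$ for $t<\tau$, and $\Lambda_t(\omega_t)\le3\log n$ for $t<n$, by Lemma 9(a).

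Suppose that these statements and $\mathcal A$ hold. For $2r\le t<\tau$, (2) shows that $\omega_t$ is within $\delta$ of $\omega^\circ$ at dose 1, and also at dose 3 once $N_3(t)\ge4C_4h/\delta^2$. For $\tau\le t<n$, it is within $\delta$ at doses 1 and 2. In both cases dose 2 is selected. Therefore, for some $C_5$,
$$\mathbb P_{\omega^\circ}\big(N_3(n)\le C_5h\big)\ge e^{-C_2h}/2 .$$

The true curve differs from $\omega^\circ$ only at dose 3. A second change of measure shows that the same event has probability at least $e^{-C_6h}=(\log n)^{-C_6}$ under the true curve. Hence
$$\mathbb E[n-N_3(n)]\ge(n-C_5h)(\log n)^{-C_6},$$
which proves the theorem with $b=C_6+1$. ∎
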